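# Polylogarithmic Inapproximability of Temporal Shortest Path Interdiction

Claude

*Autonomous unpublished manuscript*

**Abstract**

In temporal shortest path interdiction, arcs of a temporal graph are removed within a budget so that travelling from a node s to a node t takes as long as possible. Boeckmann, Thielen, and Wittmann showed that the *shortest duration* and *shortest traversal* versions are $\mathcal{NP}$-hard to approximate within any factor below 3/2.

We show that neither version has a constant-factor approximation unless $\mathcal P=\mathcal{NP}$. Moreover, for some absolute constant $\gamma>0$, neither has a $(\log m)^\gamma$-approximation on graphs with $m$ arcs unless $\mathcal{NP}$ has quasi-polynomial-time algorithms. Both statements hold on acyclic graphs with unit removal costs, and for the duration version even if all traversal times are zero.

For the traversal version and for the classical problem on static graphs, the bounds persist if the budget may be exceeded by the same factor. For the static problem, this goes beyond the constant-factor hardness known under the Unique Games Conjecture, which our proofs do not use. The duration version behaves differently: exceeding the budget by a factor of $1+1/k$ permits a $(k+1)$-approximation.

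**Keywords and phrases** Temporal Graphs, Interdiction Problems, Hardness of Approximation, Most Vital Arcs, Label Cover

## 1 Introduction

How much can a journey through a network be delayed by disabling a limited number of connections? On static graphs, this is the *shortest path interdiction problem* (S-SP-IP), also called the most vital arcs problem. If connections follow a timetable, the natural model is a *temporal graph*, and the answer depends on how a journey is measured.

Boeckmann, Thielen, and Wittmann [5] classified four such measures. Interdiction is solvable in polynomial time for the latest start and the earliest arrival. It is strongly $\mathcal{NP}$-hard for the shortest duration (T-SDP-IP), which counts waiting, and for the shortest traversal time (T-STP-IP), which does not. Their reduction excludes approximation ratios below 3/2.

In this paper, we show that the two hard versions have no constant-factor approximation unless $\mathcal P=\mathcal{NP}$. Under a standard stronger assumption, we obtain a polylogarithmic lower bound.

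### 1.1 Previous Work

We first review the static problem. S-SP-IP is strongly $\mathcal{NP}$-hard [4], and Khachiyan et al. [10] proved that ratios below 2 are $\mathcal{NP}$-hard to achieve. Assuming the Unique Games Conjecture, Lee [11] excluded every constant ratio, even on acyclic graphs and even if the budget may be exceeded by a constant factor. A proof of the conjecture has been announced in a recent preprint [15]. We know of no previous lower bound that grows with the size of the graph.

Lower bounds for static acyclic graphs carry over to T-STP-IP, because start times can be chosen so that every path is temporal. They do not carry over to T-SDP-IP in this way, since the duration of a path is determined by its first and last arc. To our knowledge, the factor 3/2 from [5] is the best lower bound stated for T-SDP-IP.

Related work fixes a deadline and minimizes the number of deletions needed to destroy all paths that meet it. Harutyunyan, Koupayi, and Pankratov [8] study node deletions. Dondi and Lafond [6] prove strong inapproximability for node deletions. For deletions of temporal edges, they prove $\mathcal{APX}$-hardness and obtain a logarithmic approximation from minimum cuts in time windows. These results approximate the cost, whereas we approximate the delay.

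Our proof builds on the recent factor-two hardness proof for Vertex Cover by OpenAI [14]. We take the following ideas from it:

- placing an independent Label Cover constraint on every pair among $d$ positions;
- measuring weight vectors by a norm defined through compatible labels;
- changing the question of a single position while keeping the others;
- decoding short lists of labels from the gradient of a Lipschitz function of large variance.

We use no result of [14] or [15] as a black box.

### 1.2 Our Contribution

Let $\mathrm{QP}$ denote the class of problems solvable in deterministic time $2^{(\log \nu)^{O(1)}}$ on inputs of size $\nu$. For an absolute constant $\gamma>0$, we rule out the following approximation ratios on acyclic graphs with unit removal costs.

| Problem | Previously excluded | Excluded here if $\mathcal P\ne\mathcal{NP}$ | Excluded here if $\mathcal{NP}\not\subseteq\mathrm{QP}$ |
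|---|---|---|---|
| T-SDP-IP | below 3/2 [5] | every constant | $(\log m)^\gamma$ |
| T-STP-IP, S-SP-IP | every constant, via Unique Games [11] | every constant | $(\log m)^\gamma$ |

The first row (Theorem 12) holds even if all traversal times are zero. The second row (Theorem 14) holds even if the budget may be exceeded by the stated factor. No such strengthening is possible in the first row, because T-SDP-IP has a $(k+1)$-approximation with budget $(1+1/k)B$ (Theorem 15). The exponent $\gamma$ is small, and we do not try to optimize it.

Three ingredients are added to the approach of [14].

1. The construction in [14] has one weight per label, so its size is doubly exponential in $d$. We use an almost orthogonal code and a Gaussian variance identity instead. This keeps the logarithm of the size polynomial in the gap.
2. We introduce a cyclic symmetry under which satisfiable formulas give a function with a sawtooth shape.
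3. We design temporal gadgets in which each jump of the sawtooth saves the interdictor one unit of budget.

## 2 Problem Definition

We use the model of [5]. A *temporal graph* $G=(V,R)$ has $m$ arcs, and parallel arcs are allowed. An arc $r$ leads from $\alpha(r)$ to $\omega(r)$, has a start time $\tau(r)\in\mathbb Q$, and has a traversal time $\lambda(r)\in\mathbb Q_{\ge0}$. We call $G$ *acyclic* if it has no directed cycle when times are ignored.

A *temporal path* is a sequence $(r_1,\dots,r_k)$ with $\omega(r_i)=\alpha(r_{i+1})$ and $\tau(r_i)+\lambda(r_i)\le\tau(r_{i+1})$ for all $i<k$. Its *duration* is $\tau(r_k)+\lambda(r_k)-\tau(r_1)$, and its *traversal time* is $\sum_i\lambda(r_i)$. The minima of these quantities over all temporal s-t-paths are denoted by $\mathrm{SD}(G)$ and $\mathrm{ST}(G)$, with value $+\infty$ if there is no such path.

▶ **Definition 1.** *For* $\mathrm{OBJ}\in\{\mathrm{SD},\mathrm{ST}\}$, *the problem T-*OBJ*P-IP is the following.*

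> INSTANCE: A temporal graph $G=(V,R)$, nodes $s\ne t$, removal costs $c:R\to\mathbb Q_{\ge0}$, and a budget $B>0$
>
> TASK: Find $S\subseteq R$ with $c(S)\le B$ that maximizes $\mathrm{OBJ}(G_S)$, where $G_S=(V,R\setminus S)$.

*S-SP-IP is the same problem on a static directed graph with nonnegative arc lengths, with the s-t-distance as objective.*

▶ **Definition 2.** *Let* $\mathrm{OPT}$ *be the optimal value for budget $B$. A* $(\rho,\beta)$-approximation *is a polynomial-time algorithm that returns a set of cost at most $\beta B$ and objective value at least* $\mathrm{OPT}/\rho$. *A* $\rho$-approximation *is a $(\rho,1)$-approximation.*

Our reductions use positive integer costs that are polynomial in the size of the graph. As in [5], an arc $r$ can then be replaced by $c(r)$ parallel copies of unit cost. This does not change the best value attainable with any given budget.

## 3 Inapproximability Results

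In this section, we first prove the hardness of an auxiliary gap problem. We then reduce it to each of the interdiction problems.

### 3.1 The Sawtooth Problem

For an integer $q\ge3$, the problem SAWTOOTH($q$) is defined as follows. Probabilities and expectations refer to a uniformly random $x\in X$.

> INSTANCE: A finite set $X$ of *states*, a permutation $T$ of $X$, a set of *constraints* $(x,x',w)\in X\times X\times\mathbb Z_{\ge0}$, and a positive integer $\Delta$ in unary. We put $H:=(q-1)\Delta$. A function $h:X\to\mathbb R$ is *admissible* if $|h(x)-h(x')|\le w$ for every constraint $(x,x',w)$.
>
> TASK: Distinguish the following two cases.
>
> YES: Some admissible $h:X\to\{0,\dots,H\}$ satisfies
>
> (Y1) $h(Tx)\ge h(x)-\Delta$ for all $x$,
>
> (Y2) $\Pr[h(Tx)=h(x)-\Delta]\ge1-2/q$,
>
> (Y3) $\Pr[h(Tx)=h(x)+H]\ge1/(2q)$.
>
> NO: Every admissible $h:X\to\mathbb R$ satisfies $\mathbb E\,|h(Tx)-h(x)|\le\Delta/q^2$.

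Thus, along the orbits of $T$, a YES instance has a function that descends in steps of $\Delta$ and occasionally jumps back up. In a NO instance, every admissible function is almost flat along the orbits.

The reduction is from Label Cover. An instance consists of a bipartite multigraph $(U,U',E)$, an alphabet $\Sigma$, and a map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling of the nodes *satisfies* $e=(u,u')$ if $\pi_e$ maps the label of $u$ to the label of $u'$. We use the following consequence of the PCP theorem and the parallel repetition theorem.

▶ **Theorem 3** ([1, 2, 16]). *Given $\delta\in(0,1/2)$ and a 3SAT formula of size $\nu\ge2$, one can construct in time $\nu^{O(\log(1/\delta))}$ a Label Cover instance with $|\Sigma|\le\delta^{-O(1)}$ that has the following properties. If the formula is satisfiable, some labeling satisfies all edges. Otherwise, every labeling satisfies at most a $\delta$ fraction of the edges.*

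We also use the Berry–Esseen theorem [7, Section XVI.5]. It states that, for $n$ independent copies of a centered variable $\xi$ of variance $v>0$, the distribution function of their sum differs from that of a centered Gaussian of variance $nv$ by $O(\mathbb E|\xi|^3/(v^{3/2}\sqrt n))$ everywhere.

From now on, $q$ is larger than a suitable absolute constant. We set
$$\kappa:=q^{-16},\qquad d:=\kappa^{-5},\qquad N:=\kappa^{-10},\qquad K:=q^{2000},\qquad L:=\sqrt{NK},\qquad D:=q^{36},$$
and we apply Theorem 3 with $\delta:=\kappa^7$. Note that $L$ is an integer and $\sqrt d=q^{40}$. The Euclidean norm is denoted by $|\cdot|$.

**Configurations.** There are $d$ *positions*. A *configuration* $Q=(e_{jk})_{1\le j<k\le d}$ assigns an edge of $E$ to every pair of positions. Position $j$ receives the endpoint of $e_{jk}$ in $U$, and position $k$ receives its endpoint in $U'$. The *question* of a position is the tuple of the $d-1$ nodes it receives.

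An *answer* is an element of $A:=\Sigma^{d-1}$. For an answer $a_j$ of position $j$, we write $a_j(k)$ for the entry belonging to the pair $\{j,k\}$. The set of compatible answers,
$$\Omega(Q):=\{(a_1,\dots,a_d)\in A^d:\ \pi_{e_{jk}}(a_j(k))=a_k(j)\text{ for all }j<k\},$$
is nonempty, since different pairs involve different entries.

**Codewords.** We choose unit vectors $\varphi(a)\in\{\pm N^{-1/2}\}^N$ for $a\in A$ such that
$$|\langle\varphi(a),\varphi(a')\rangle|\le\kappa^2/32\qquad\text{for }a\ne a'.\tag{1}$$
By Hoeffding's inequality, a random vector violates (1) against a fixed one with probability at most $2\exp(-\kappa^{-6}/2048)$. Since $|A|\le\exp(O(\kappa^{-5}\log(1/\kappa)))$, the vectors can be found greedily by exhaustive search.

Let $p:=dqN$. We split a vector $\xi\in\mathbb R^p$ into blocks $\xi_j\in\mathbb R^{qN}$, one for each position. Each block is split further into parts $\xi_{j,i}\in\mathbb R^N$ for $i\in\{0,\dots,q-1\}$. Every configuration defines a seminorm
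$$\|\xi\|_Q:=\max_{0\le i<q}\ \max_{a\in\Omega(Q)}\ \sum_{j=1}^d|\langle\xi_{j,i},\varphi(a_j)\rangle|,$$
which satisfies
$$\|\xi\|_Q\le\sum_j|\xi_j|\le\sqrt d\,|\xi|.\tag{2}$$

**The instance.** A state is a pair $(Q,\sigma)$ of a configuration and an array $\sigma\in\{\pm1\}^{p\times K}$. Its *weight vector* $g=g(\sigma)\in\mathbb R^p$ consists of the row sums of $\sigma$ divided by $\sqrt K$. The permutation $T$ keeps $Q$ and shifts the rows of $\sigma$ cyclically, so that the new part $g_{j,i}$ is the old part $g_{j,(i+1)\bmod q}$. We put $\Delta:=LD$ and introduce two kinds of constraints.

- **(A)** The states $(Q,\sigma)$ and $(Q,\sigma')$ are joined with $w=4qL\,\|g(\sigma)-g(\sigma')\|_Q$. This is an integer.
- **(B)** If $Q$ and $Q'$ give the same questions to all positions except possibly one, then $(Q,\sigma)$ and $(Q',\sigma)$ are joined with $w=8qL$.

▶ **Lemma 4.** *If the formula is satisfiable, the constructed instance is a YES instance.*

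**Proof.** Fix a labeling that satisfies all edges. Given $Q$, let $a_j$ be the tuple of labels of the question of position $j$. Then $(a_1,\dots,a_d)\in\Omega(Q)$. Let $\operatorname{clip}(z):=\max\{-1,\min\{1,z\}\}$. For a state $x=(Q,\sigma)$ and $0\le i<q$, define
$$y_i:=\sum_{j=1}^d\operatorname{clip}\langle g_{j,i},\varphi(a_j)\rangle,\qquad \psi_i:=\min\Big\{D,\ \max\big\{0,\ y_i-\max_{i'\ne i}y_{i'}\big\}\Big\},$$
and let
$$h(x):=L\sum_{i=0}^{q-1}i\,\psi_i .$$
All $\psi_i$ are multiples of $1/L$, and at most one of them is nonzero. Hence $h(x)\in\{0,\dots,H\}$.

Suppose that the values $y_i$ of two states differ by at most $\varepsilon$ for all $i$. Then their values $\psi_i$ differ by at most $2\varepsilon$, and they differ for at most two indices. So their values of $h$ differ by at most $4qL\varepsilon$. For a constraint (A), we can take $\varepsilon=\|g(\sigma)-g(\sigma')\|_Q$. For a constraint (B), at most one answer changes, and we can take $\varepsilon=2$. Thus $h$ is admissible.

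Since $T$ shifts the values $\psi_i$ cyclically, we have
$$h(Tx)-h(x)=L\Big((q-1)\psi_0-\sum_{i\ge1}\psi_i\Big),\tag{3}$$
where the right side is evaluated at $x$. This proves (Y1).

Now fix $Q$ and choose $\sigma$ uniformly. The variables $\langle g_{j,i},\varphi(a_j)\rangle$ are independent, and each is distributed as a sum of $NK$ random signs divided by $\sqrt{NK}$. Such a variable has second moment 1 and fourth moment at most 3. By the Paley–Zygmund inequality, its square is at least $1/2$ with probability at least $1/12$. After clipping, it is therefore centered, bounded by 1, and of variance at least $1/24$.

The Berry–Esseen theorem now shows that $y_i$ lies in any given interval of length $2D$ with probability $O(D/\sqrt d)=O(q^{-4})$. The $y_i$ are independent and identically distributed. By a union bound, with probability at least $1-1/q$, any two of them differ by at least $D$.

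Conditioned on this event, the index $i^\star$ of the largest $y_i$ is uniform, and $\psi_{i^\star}=D$. Then (3) equals $H$ if $i^\star=0$, and it equals $-\Delta$ otherwise. This gives (Y2) and (Y3). ◀

The analysis of unsatisfiable formulas takes place in Gaussian space. Let $Z$ and $Z'$ be independent standard Gaussian vectors in $\mathbb R^p$. We need two auxiliary results.

▶ **Lemma 5.** *The weight vector $g$ of a uniform array $\sigma$ can be coupled with $Z$ such that $\mathbb E\|g-Z\|_Q^2\le1$ for every $Q$.*

**Proof.** Consider one coordinate. By the Berry–Esseen theorem and Chebyshev's inequality, the two distribution functions differ at $z$ by at most $\min\{O(K^{-1/2}),z^{-2}\}$. Under the quantile coupling, the expectation of the absolute difference $Y$ of the two variables is the integral of the absolute difference of their distribution functions. Hence $\mathbb EY=O(K^{-1/4})$.

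Both variables have fourth moment at most 3, so $\mathbb EY^4\le48$. Hölder's inequality gives $\mathbb EY^2\le(\mathbb EY)^{2/3}(\mathbb EY^4)^{1/3}=O(K^{-1/6})$. We couple the coordinates independently. Then (2) yields $\mathbb E\|g-Z\|_Q^2=O(dpK^{-1/6})\le1$, since $dp=q^{321}$. ◀

A Lipschitz function $F:\mathbb R^p\to\mathbb R$ is differentiable almost everywhere. For $\theta\in[0,1)$, we define its *averaged gradient*
$$\Gamma_F(\theta,Z):=\mathbb E_{Z'}\,\nabla F\big(\sqrt\theta\,Z+\sqrt{1-\theta}\,Z'\big),$$
which is linear in $F$. The next identity is a standard form of the Clark–Ocone formula (see [13]).

▶ **Lemma 6.** *If $\theta$ is uniform in $[0,1)$ and independent of $Z$, then $\mathbb E|\Gamma_F(\theta,Z)|^2=\operatorname{Var}F(Z)$.*

**Proof.** Let $F=\sum_{k\ge0}F_k$ be the decomposition by Hermite degree. Since $F$ is Lipschitz, $\nabla F=\sum_{k\ge1}\nabla F_k$ in Gaussian $L^2$. The entries of $\nabla F_k$ have Hermite degree $k-1$, and $\mathbb E|\nabla F_k|^2=k\,\mathbb EF_k^2$. Averaging over $Z'$ multiplies the component of degree $k-1$ by $\theta^{(k-1)/2}$. By orthogonality,
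$$\mathbb E|\Gamma_F|^2=\sum_{k\ge1}k\,\mathbb EF_k^2\int_0^1\theta^{k-1}\,\mathrm d\theta=\sum_{k\ge1}\mathbb EF_k^2=\operatorname{Var}F(Z).\qquad ◀$$

Now let $h$ be any admissible function, and put $f:=h/(4qL)$. By (A), the value of $f$ depends only on $Q$ and $g$, and $f(Q,\cdot)$ is 1-Lipschitz with respect to $\|\cdot\|_Q$. Its McShane extension [12],
$$F_Q(z):=\min_g\big(f(Q,g)+\|z-g\|_Q\big)\qquad(z\in\mathbb R^p),$$
agrees with $f(Q,\cdot)$ on all weight vectors and is also 1-Lipschitz with respect to $\|\cdot\|_Q$.

▶ **Lemma 7.** *If the formula is unsatisfiable, then $\mathbb E_Q\operatorname{Var}F_Q(Z)\le\kappa d$ for a uniformly random configuration $Q$.*

**Proof.** Suppose that the inequality fails. We write $\Gamma_Q:=\Gamma_{F_Q}(\theta,Z)$, using the same $\theta$ and $Z$ for all configurations, and we denote its blocks by $\Gamma_{Q,j}$. Lemma 6 gives $\mathbb E|\Gamma_Q|^2>\kappa d$.

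*Step 1: Many positions correlate with compatible answers.* Wherever $F_Q$ is differentiable, $\langle\nabla F_Q,\xi\rangle\le\|\xi\|_Q$ holds for all $\xi$. Averaging gives $\langle\Gamma_Q,\xi\rangle\le\|\xi\|_Q$. First take $\xi=\Gamma_Q$. Then take the vector that agrees with $\Gamma_Q$ on block $j$ and is zero elsewhere, and apply (2). We obtain
$$|\Gamma_Q|^2\le\|\Gamma_Q\|_Q\qquad\text{and}\qquad|\Gamma_{Q,j}|\le1.\tag{4}$$

Let $\varphi(i,a)\in\mathbb R^{qN}$ be the unit vector with $\varphi(a)$ in part $i$ and zeros elsewhere. Choose $i$ and $(a_1,\dots,a_d)\in\Omega(Q)$ attaining the maximum in $\|\Gamma_Q\|_Q$, with ties broken lexicographically. Put
$$J:=\{j:\ |\langle\Gamma_{Q,j},\varphi(i,a_j)\rangle|\ge\kappa/2\}.$$
By (4), we have $|\Gamma_Q|^2\le|J|+\kappa d/2$, so $\mathbb E|J|\ge\kappa d/2$. By convexity and $\kappa d\ge4$, it follows that $\mathbb E[|J|(|J|-1)]\ge\kappa^2d^2/8$. Hence, an independent uniform ordered pair $(j,k)$ of distinct positions satisfies
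$$\Pr[j,k\in J]\ge\kappa^2/8.\tag{5}$$

*Step 2: A block barely depends on any single other question.* Let $Q^{(k)}$ be the lexicographically first configuration that gives the same questions as $Q$ to all positions other than $k$. It is a function of these $d-1$ questions alone.

By (B), we have $|f(Q,g)-f(Q^{(k)},g)|\le2$ for all $g$. Applying Lemma 5 to both configurations and using the triangle inequality in $L^2$ gives
$$\mathbb E\big(F_Q(Z)-F_{Q^{(k)}}(Z)\big)^2\le(1+2+1)^2=16.$$
Lemma 6, applied to $F_Q-F_{Q^{(k)}}$, shows for every $Q$ and $k$ that
$$\sum_j\mathbb E\,|\Gamma_{Q,j}-\Gamma_{Q^{(k)},j}|^2\le16.$$
By Markov's inequality, the random pair $(j,k)$ therefore violates one of the two conditions
$$|\Gamma_{Q,j}-\Gamma_{Q^{(k)},j}|\le\kappa/4,\qquad|\Gamma_{Q,k}-\Gamma_{Q^{(j)},k}|\le\kappa/4\tag{6}$$
with probability at most $512/(\kappa^2(d-1))\le\kappa^2/16$.

*Step 3: Short lists.* For $v\in\mathbb R^{qN}$ with $|v|\le1$, let
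$$\mathcal L(v):=\{(i,a):\ |\langle v,\varphi(i,a)\rangle|\ge\kappa/4\}.$$
We bound $l:=|\mathcal L(v)|$ by the usual argument for the Johnson bound. Add the $l$ vectors $\varphi(i,a)$ with signs that make their inner products with $v$ positive. The sum has norm at least $l\kappa/4$. By (1), its squared norm is at most $l+l^2\kappa^2/32$. Consequently, $l\le32/\kappa^2$.

*Step 4: Decoding.* By (5) and Step 2, with probability at least $\kappa^2/16$ we have both $j,k\in J$ and (6). In this event,
$$(i,a_j)\in\mathcal L(\Gamma_{Q^{(k)},j})\qquad\text{and}\qquad(i,a_k)\in\mathcal L(\Gamma_{Q^{(j)},k}).\tag{7}$$
The event is symmetric in $j$ and $k$. So we can fix $j<k$, $\theta$, $Z$, and all edges of $Q$ other than $e_{jk}$ such that (7) holds for at least a $\kappa^2/16$ fraction of the choices $e_{jk}=(u,u')\in E$.

Only position $k$ receives $u'$ from this edge. Hence $Q^{(k)}$, and with it the first list in (7), is now a function of $u$ alone. Likewise, the second list is a function of $u'$ alone.

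Each $u\in U$ picks a uniformly random element of its list and takes as its label the entry of that answer for the pair $\{j,k\}$. Each $u'\in U'$ does the same, independently. Nodes that are isolated or have an empty list take any label. Since $(a_1,\dots,a_d)\in\Omega(Q)$, an edge for which (7) holds is satisfied with probability at least $(\kappa^2/32)^2$. The expected fraction of satisfied edges is thus at least $\kappa^6/2^{14}>\delta$, which contradicts Theorem 3. ◀

These lemmas yield the hardness of the auxiliary problem.

▶ **Theorem 8.** *There are constants $q_0$ and $C$ with the following property. Given an integer $q\ge q_0$ and a 3SAT formula of size $\nu\ge2$, one can construct in time $\nu^{q^C}$ an instance of SAWTOOTH($q$) that is a YES instance if the formula is satisfiable and a NO instance otherwise.*

**Proof.** There are $|E|^{\binom d2}2^{pK}$ states. Each value of a seminorm is computed by enumerating at most $q|\Sigma|^{d^2}$ choices, and the codewords are found in time polynomial in $|A|$ and $2^N$. As $d$, $N$, $p$, $K$, and $\Delta$ are fixed powers of $q$, the time bound follows.

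Satisfiable formulas are covered by Lemma 4. Let the formula be unsatisfiable, let $h$ be admissible, and put $\mu_Q:=\mathbb EF_Q(Z)$. By Lemmas 5 and 7,
$$\mathbb E|f(Q,g)-\mu_Q|\le1+\sqrt{\kappa d}\le2q^{32}.$$
The permutation $T$ preserves both $Q$ and the uniform distribution. Hence
$$\mathbb E|h(Tx)-h(x)|\le4qL\cdot4q^{32}\le Lq^{34}=\Delta/q^2.\qquad ◀$$

### 3.2 Temporal Shortest Duration Path Interdiction

In this section, we turn an instance of SAWTOOTH($q$) into an instance of T-SDP-IP. Most of the budget is spent on choosing an admissible function $h$. In addition, each state $x$ has a line of arcs that must be cut unless $h$ jumps at $x$.

Let $\Lambda:=q\Delta+1$ and $I:=\{-\Delta,\dots,\Lambda\}$. For $x\in X$ and $i\in I$, we introduce a Boolean variable $[x,i]$, which stands for "$h(x)\ge i$". We impose the following conditions, where an implication is included whenever both of its indices lie in $I$.

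- **(C1)** $[x,0]$ is true and $[x,H+1]$ is false.
- **(C2)** $[x,i]\Rightarrow[x,i-1]$.
- **(C3)** $[x,i]\Rightarrow[x',i-w]$ and $[x',i]\Rightarrow[x,i-w]$ for every constraint $(x,x',w)$.
- **(C4)** $[x,i]\Rightarrow[Tx,i-\Delta]$.

▶ **Observation 9.** *The assignments satisfying (C1)–(C4) are exactly those of the form $[x,i]\Leftrightarrow h(x)\ge i$, where $h:X\to\{0,\dots,H\}$ is admissible and satisfies (Y1).*

Indeed, (C1) and (C2) define $h$, and (C3) and (C4) with $i=h(x)$ give the required inequalities. If an index falls below $-\Delta$, the inequality in question follows from $h\ge0$. The converse is immediate.

We now construct the temporal graph. All traversal times are zero. An arc is *protected* if its removal cost is $B+1$, where the budget $B$ is specified below. Let $M:=|X|+1$.

**Variable gadgets.** Each variable $b$ has two nodes $b^+$ and $b^-$. For every $\tau\in\{0,\dots,\Lambda+1\}$, there are

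- an *entry arc* from $s$ to $b^+$ with start time $\tau-1$ and cost $M$,
- an *exit arc* from $b^-$ to $t$ with start time $\tau$ and cost $M$,
- a protected arc from $b^+$ to $b^-$ with start time $\tau$.

The entry arc and the exit arc form the *$\tau$-th pair* of $b$. We say that a removal set makes $b$ *true* if it removes all exit arcs and no entry arc of $b$. It makes $b$ *false* if it removes all entry arcs and no exit arc.

**Condition arcs.** These arcs are protected and have start time 0. For every $x$, there is an arc from $s$ to $[x,0]^-$ and an arc from $[x,H+1]^+$ to $t$. For every implication $b\Rightarrow\tilde b$, there is an arc from $b^+$ to $\tilde b^-$.

**Line gadgets.** Each state $x$ has nodes $\ell_{x,0},\dots,\ell_{x,\Lambda}$. For $0\le i<\Lambda$, a *line arc* of cost 1 with start time $i$ leads from $\ell_{x,i}$ to $\ell_{x,i+1}$. For $0\le i\le\Lambda$, there are protected arcs with start time $i$ from $[x,i]^+$ to $\ell_{x,i}$ and from $\ell_{x,i}$ to $[Tx,i-\Delta]^-$.

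The budget is
$$B:=M(\Lambda+2)\,|X|\,|I|+\Big\lfloor\Big(1-\frac1{2q}\Big)|X|\Big\rfloor .$$
Its first term pays for exactly one arc of every pair. The graph is acyclic: a topological order lists $s$, the nodes $b^+$, the line nodes by increasing $i$, the nodes $b^-$, and finally $t$.

▶ **Lemma 10.** *For a YES instance,* $\mathrm{OPT}>q\Delta$.

**Proof.** Let $h$ be as in the YES case. We make each variable true or false according to $h$. For every $x$ with $h(Tx)\ne h(x)+H$, we also remove the line arc leaving $\ell_{x,h(x)}$. By (Y3), the budget suffices.

Consider a remaining s-t-path. A node $b^+$ can be reached only if $b$ is true, and a node $b^-$ can be left only if $b$ is false. By Observation 9, the path therefore uses no condition arc. It also uses no arc from $b^+$ to $b^-$ within a variable gadget.

So the path enters the line of some state $x$ at a node $\ell_{x,i}$ with $i\le h(x)$. It leaves this line from a node $\ell_{x,i'}$ with $i'>h(Tx)+\Delta$. By (Y1), we have $i'>h(x)$, so the path uses the line arc leaving $\ell_{x,h(x)}$. As this arc was not removed, $h(Tx)=h(x)+H$. The path starts no later than time $i$ and arrives no earlier than time $i'$. Its duration is thus at least $i'-i>H+\Delta=q\Delta$. ◀

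▶ **Lemma 11.** *For a NO instance,* $\mathrm{OPT}\le2\Delta+1$.

**Proof.** Suppose that $c(S)\le B$ and $\mathrm{SD}(G_S)>2\Delta+1\ge3$.

Within a variable gadget, an entry arc at time $\tau$ and an exit arc at time $\tau$, $\tau+1$, or $\tau+2$ lie on a path of duration at most 2 whose middle arc is protected. So $S$ contains one of these two arcs. In particular, $S$ meets every pair. The remaining budget is less than $M$. Hence $S$ contains exactly one arc of every pair, and it contains at most $(1-\frac1{2q})|X|$ line arcs.

Suppose that the entry arc of the $\tau$-th pair of $b$ is kept. It starts at time $\tau-1$, so the exit arcs of the pairs $\tau-1$ and $\tau+1$ are removed, as far as these pairs exist. Their entry arcs are therefore kept. By induction, every variable is either true or false.

A violated condition would leave a path of duration 0 through its condition arc. By Observation 9, the assignment thus corresponds to an admissible function $h:X\to\{0,\dots,H\}$ satisfying (Y1).

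Let $x$ be a state with $h(Tx)-h(x)\le\Delta$. Put $i:=h(x)$ and $i':=h(Tx)+\Delta+1$. Then $i<i'\le\Lambda$ and $i'-i\le2\Delta+1$. The variable $[x,i]$ is true and the variable $[Tx,i'-\Delta]$ is false. Consider the path with node sequence
$$s,\ [x,i]^+,\ \ell_{x,i},\dots,\ell_{x,i'},\ [Tx,i'-\Delta]^-,\ t$$
that starts at time $i$ and arrives at time $i'$. Its entry arc and its exit arc are kept, so $S$ must contain one of its line arcs.

By the NO condition and Markov's inequality, this applies to at least $(1-1/q^2)|X|$ states. Their lines are disjoint. Since $1-1/q^2>1-1/(2q)$, the set $S$ contains too many line arcs, which is a contradiction. ◀

We can now prove the main result.

▶ **Theorem 12.** *There is a constant $\gamma>0$ such that the following holds for T-SDP-IP, even on acyclic graphs with unit removal costs in which all traversal times are zero.*

1. *Unless $\mathcal P=\mathcal{NP}$, there is no $\rho$-approximation for any constant $\rho$.*
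2. *Unless $\mathcal{NP}\subseteq\mathrm{QP}$, there is no $(\log m)^\gamma$-approximation.*

**Proof.** The construction, including the passage to unit costs, is polynomial in $q$ and the size of the SAWTOOTH instance. Together with Theorem 8, it takes time at most $\nu^{q^{C'}}$ for some constant $C'$.

Let $\rho\le q/3$. By Lemmas 10 and 11, a $\rho$-approximation returns a solution of value greater than $3\Delta$ if and only if the formula is satisfiable. This value can be computed in polynomial time [17].

For the first statement, we choose a constant $q\ge\max\{q_0,3\rho\}$. For the second, we choose $q:=\max\{q_0,\lceil\log_2\nu\rceil\}$. The reduction then runs in quasi-polynomial time, and $\log_2m\le q^{C'+1}$. With $\gamma:=1/(3(C'+1))$, we obtain $(\log_2 m)^\gamma\le q^{1/3}\le q/3$. ◀

### 3.3 Temporal Shortest Traversal Path Interdiction and Static Shortest Path Interdiction

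We next reduce SAWTOOTH($q$) to S-SP-IP. Layers joined by protected slow arcs and removable fast arcs also appear in Lee's dictatorship test [11, Section 4], from which we take this layout.

View the constraints as undirected edges of length $w$ on $X$. Let $\varrho(x,x')$ be the minimum of $H$ and the resulting distance between $x$ and $x'$. This is a pseudometric. Every function that is 1-Lipschitz with respect to $\varrho$ is admissible. Conversely, every admissible function with values in $[0,H]$ is 1-Lipschitz with respect to $\varrho$.

Apart from $s$ and $t$, the graph has nodes $v_{x,k}$ for $0\le k\le2q$ and nodes $u_{x,k}$ for $1\le k\le2q$, where $x\in X$. The budget is $B:=4|X|$, and protected arcs now have cost $qB+1$. For all $x,x'\in X$ and $1\le k\le 2q$, there are

- protected arcs of length 0 from $s$ to $v_{x,0}$ and from $v_{x,2q}$ to $t$,
- a protected *slow arc* of length $\Delta$ from $v_{x,k-1}$ to $u_{x,k}$,
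- a *fast arc* of length 0 and cost 1 from $v_{x,k-1}$ to $u_{Tx,k}$,
- a protected arc of length $\varrho(x,x')$ from $u_{x,k}$ to $v_{x',k}$.

▶ **Lemma 13.** *For a YES instance,* $\mathrm{OPT}>q\Delta$. *For a NO instance and $1\le\beta\le q$, removing arcs of total cost at most $\beta B$ leaves an s-t-path of length at most $5\beta\Delta$.*

**Proof.** In the YES case, we remove the fast arc leaving $v_{x,k-1}$ whenever $h(Tx)\ne h(x)-\Delta$. By (Y2), this costs at most $2q\cdot(2/q)|X|=B$. Give both $u_{x,k}$ and $v_{x,k}$ the potential $k\Delta+h(x)$. Along every remaining arc not incident to $s$ or $t$, the potential increases by at most the length of the arc. Every s-t-path therefore has length at least $2q\Delta-H>q\Delta$.

In the NO case, let $c(S)\le\beta B$, so that $S$ contains only fast arcs. Let $h_k(x)$ be the distance from $s$ to $v_{x,k}$ after removing $S$. This distance is finite, and $h_0=0$. For $k\ge1$, we have
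$$h_k(x)=\min_{x'}\big(\operatorname{dist}(s,u_{x',k})+\varrho(x',x)\big).$$
So $h_k$ is 1-Lipschitz with respect to $\varrho$, and hence admissible.

The slow arcs give $h_k(x)\le h_{k-1}(x)+\Delta$. If the fast arc leaving $v_{x,k-1}$ is kept, then $h_k(Tx)\le h_{k-1}(x)$, and therefore
$$h_k(x)\le h_{k-1}(x)+|h_k(Tx)-h_k(x)|.$$
Let $S_k$ be the set of removed fast arcs that enter the nodes $u_{\cdot,k}$. Averaging over $x$ and using the NO condition gives
$$\mathbb Eh_k-\mathbb Eh_{k-1}\le\Delta\,\frac{|S_k|}{|X|}+\frac{\Delta}{q^2}.$$
Summing over $k$, we see that the s-t-distance is at most $\mathbb Eh_{2q}\le4\beta\Delta+2\Delta/q\le5\beta\Delta$. ◀

▶ **Theorem 14.** *There is a constant $\gamma>0$ such that the following holds for T-STP-IP and for S-SP-IP, even on acyclic graphs with unit removal costs.*

1. *Unless $\mathcal P=\mathcal{NP}$, there is no $(\rho,\beta)$-approximation for any constants $\rho,\beta\ge1$.*
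2. *Unless $\mathcal{NP}\subseteq\mathrm{QP}$, there is no $\big((\log m)^\gamma,(\log m)^\gamma\big)$-approximation.*

**Proof.** The constructed graph is acyclic and has polynomial size, also after the passage to unit costs. By Lemma 13, a $(\rho,\beta)$-approximation for S-SP-IP distinguishes YES instances from NO instances whenever $5\rho\beta\le q$. We choose $q$ and $\gamma$ as in the proof of Theorem 12. For the second statement, this gives $5\rho\beta\le5q^{2/3}\le q$, since we may assume $q_0\ge125$.

For T-STP-IP, number the nodes in topological order. An arc leaving the $i$-th node receives start time $iq\Delta$, and its length becomes its traversal time. All lengths are at most $q\Delta$, so every path is temporal. The two instances are therefore equivalent. ◀

## 4 Extensions

In this section, we show that the strict budget is essential in Theorem 12. We then transfer the lower bounds to the model with limited waiting.

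### 4.1 Exceeding the Budget

A minimum-cost set of arcs that destroys all temporal s-t-paths can be found by one minimum cut computation in the time-expanded graph [5, Section 3.1]. We apply this to time windows, as Dondi and Lafond [6] do, and we select the windows by the shifting technique [3, 9].

▶ **Theorem 15.** *For every integer $k\ge1$, T-SDP-IP has a $(k+1,\,1+1/k)$-approximation whose running time is polynomial in $k$ and the input size.*

**Proof.** If $\mathrm{OPT}=\infty$, one minimum cut solves the problem. If $\mathrm{OPT}=0$, the empty set is optimal. Otherwise, $\mathrm{OPT}$ is one of at most $m^2$ positive values $\tau(r')+\lambda(r')-\tau(r)$. We run the following procedure for each of these values and return the best output of cost at most $(1+1/k)B$. It suffices to analyze the run with the correct value.

Put $\varepsilon:=\mathrm{OPT}/(k+1)$. For $z\in\mathbb Z$, let $R_z$ be the set of arcs whose start and arrival times both lie in the window $[z\varepsilon,(z+k+1)\varepsilon)$. Each arc belongs to at most $k+1$ of these sets, so at most $(k+1)m$ of them are nonempty. For each nonempty $R_z$, we compute a cheapest set $S_z$ that destroys all temporal s-t-paths in $(V,R_z)$.

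All of these paths have duration less than $\mathrm{OPT}$. An optimal solution $S^\star$ therefore destroys them, and $c(S_z)\le c(S^\star\cap R_z)$. It follows that $\sum_zc(S_z)\le(k+1)B$. Hence, for some residue $o$ modulo $k$, the union $S$ of the sets $S_z$ with $z\equiv o$ costs at most $(1+1/k)B$. The procedure outputs the cheapest of the $k$ unions.

Consider an s-t-path of duration at most $\varepsilon$. It starts in $[z\varepsilon,(z+k)\varepsilon)$ for some $z\equiv o$, so all its arcs lie in $R_z$. It is therefore destroyed by $S$, and $\mathrm{SD}(G_S)\ge\mathrm{OPT}/(k+1)$. ◀

In particular, T-SDP-IP has a $(2,2)$-approximation. By Theorem 14, T-STP-IP has no approximation with two constant factors unless $\mathcal P=\mathcal{NP}$.

### 4.2 Waiting Time Constraints

In [5, Section 4.2], both problems are shown to remain strongly $\mathcal{NP}$-hard if a path may wait at most $W$ time units at each intermediate node. Our lower bounds extend to this setting when nonzero traversal times are allowed.

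▶ **Theorem 16.** *For every fixed waiting bound $W\ge0$, statements 1 and 2 of Theorem 12 hold for both T-SDP-IP and T-STP-IP under waiting time constraints, on acyclic graphs with unit removal costs.*

**Proof.** We modify the construction of Section 3.2 in two ways. First, every line arc receives traversal time 1. Second, for every variable $b$ and every $\tau\in\{-1,\dots,\Lambda\}$, we add three protected arcs from $b^+$ to $b^-$ with start time $\tau$ and traversal times 0, 1, and 2.

The proof of Lemma 10 is unaffected. All paths used in the proof of Lemma 11 can now be realized without waiting. Both lemmas therefore hold when only paths without waiting are allowed. For such paths, duration and traversal time coincide.

Finally, we multiply all times by an integer larger than $W$. Every positive waiting time then exceeds $W$, so the allowed paths are exactly those that never wait. The ratio between the two cases is unchanged, and the proof of Theorem 12 applies. ◀

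## 5 Conclusion

We have raised the inapproximability of shortest duration and shortest traversal path interdiction from 3/2 to every constant, assuming $\mathcal P\ne\mathcal{NP}$. Assuming $\mathcal{NP}\not\subseteq\mathrm{QP}$, we have raised it to a fixed power of $\log m$, and the same bound holds for the static problem. The two temporal versions differ once the budget is relaxed: doubling it permits a 2-approximation for the duration, whereas the traversal version stays hard.

We do not claim that these lower bounds are tight. It would be interesting to know whether T-SDP-IP has a polylogarithmic approximation that respects the budget, and whether the dependence on $k$ in Theorem 15 can be improved.
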